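\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eins}{\mathbbm{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lR}{\underline{R}}
\newcommand{\uR}{\overline{R}}

\title{False-Alarm Exponents for Deterministic Identification with Coherent States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic identification with coherent-state signatures on $k$ modes, with $E$ photons per mode and false-alarm probability $e^{-kr}$. Without thermal noise, we find the exact rate of uniformly random signatures. It exceeds the Holevo capacity precisely when $r$ is smaller than the difference between the Holevo and heterodyne capacities. A converse for arbitrary signatures and receivers lies within one nat per mode of this rate for all $E$ and $r$, and equals it once $r$ reaches the Holevo capacity. The converse also shows that polynomially small false alarms force $\log M_k\le k\log k-k\log\log k+O(k)$ for the number $M_k$ of users, even if half of all calls may be missed.
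\end{abstract}

\section{Introduction}

In the identification problem of Ahlswede and Dueck \cite{AD}, a receiver decides whether one particular message was sent. With deterministic encoding over a Gaussian channel, the message length grows as $k\log k$ in the block length $k$ \cite{SPBD}. The leading constant was recently found by Colomer, Deppe, Boche, and Winter \cite{CDBWopt}. The same authors bounded the rate at exponentially small errors by packing and covering numbers, and showed for classical channels that one exponentially small error already destroys the $k\log k$ scaling \cite{CDBWrel,CDBWgauss}.

Elmas and N\"otzel \cite{EN} introduced a bosonic multi-user model in which every user owns a coherent-state signature. They state the law $\log M_k=k\log k-k\log\log k+O(k)$ for the case that both errors vanish polynomially. Their construction is a packing, and their converse compares two signatures at a time.

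Such arguments do not describe the case in which false alarms must be much rarer than missed calls. This case is natural, since each call can be missed by one user and can wrongly wake all the others. Without thermal noise, two coherent states at squared distance $\log 2$ can be tested with no false alarms and miss probability $1/2$, so pairwise converses say little. On the other side, the packing of \cite{EN} has rate $\log(E/r)$ at false-alarm exponent $r$, which vanishes at $r=E$. Unambiguous decoding \cite{TKG} instead reaches the Holevo capacity \cite{GGLMSY}
\begin{equation}
g(E)=(1+E)\log(1+E)-E\log E
\end{equation}
with no false alarms at all.

Our approach replaces distance by linear independence. A signature that is far from the span of any $s$ others has a test whose false-alarm probability is about $1/s$ against \emph{all} others. Conversely, small false alarms make a certain matrix of polynomials close to diagonal, and its rank limits the number of users.

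Our main result is that, without thermal noise, the rate of random signatures is exactly
\begin{equation}\label{eq:lR}
\lR(r):=\max_{p\ge1}\,\bigl[g(pE)-(p-1)r\bigr],
\end{equation}
and that no coherent-state code exceeds it by one nat per mode. For $r<E\log(1+1/E)$ this rate is strictly larger than both rates above, by an unbounded factor at low energy.

\section{Model}

Logarithms are natural. We write $|\alpha\rangle=D(\alpha)|0\rangle$ for the coherent state with amplitude $\alpha\in\mathbb C^k$, and $S_N^k(\alpha)$ for the displaced thermal state with $N\ge0$ noise photons per mode. Pure loss corresponds to $N=0$, with $E$ measured at the receiver. The projector onto total photon number at most $j$ is $P_{\le j}$, and $P_{>j}=\eins-P_{\le j}$. The rank of $P_{\le j}$ is
\begin{equation}
d_j:=\binom{k+j}{k}\le e^{k\,g(j/k)},
\end{equation}
and $\frac1k\log d_j\to g(t)$ if $j/k\to t$. Inner products are linear in the second argument.

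\begin{definition}[Code, following \cite{EN}]
A $(k,M_k,\lambda_{1,k},\lambda_{2,k})$ code is a list of $M_k$ signatures $\alpha_m\in\mathbb C^k$ with $\|\alpha_m\|^2\le kE$ and operators $0\le\Pi_m\le\eins$ such that
\begin{align}
\tr[S_N^k(\alpha_m)\Pi_m]&\ge1-\lambda_{1,k},\label{eq:first}\\
\tr[S_N^k(\alpha_{m'})\Pi_m]&\le\lambda_{2,k},\qquad m'\ne m.\label{eq:second}
\end{align}
For $r>0$, let $R_N(r)$ be the supremum of all $R$ for which codes with $M_k\ge e^{kR}$, $\lambda_{1,k}\to0$ and $\lambda_{2,k}\le e^{-kr}$ exist for all large $k$.
\end{definition}

\begin{remark}
A receiver can add noise itself, so $R_N(r)$ is nonincreasing in $N$. We use the construction of \cite{EN} only for $N=0$, with $\Pi_m=|\alpha_m\rangle\langle\alpha_m|$. For $N>0$, the second tail bound in \cite[Lemma 2]{EN} fails at squared distances $o(k)$, because the photon count then stays below $k(N+\delta)$ with probability tending to one.
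\end{remark}

\section{Result and Sketch of Proof}

Put $r_*:=E\log(1+1/E)$. Carrying out the maximization in \eqref{eq:lR} gives the continuous function
\begin{equation}\label{eq:explicit}
\lR(r)=\begin{cases}r-\log(1-e^{-r/E}),&r\le r_*,\\ g(E),&r\ge r_*,\end{cases}
\end{equation}
and $\lR(r)>g(E)$ for $r<r_*$.

\begin{theorem}[Threshold for random signatures]\label{thm:main}
Fix $E,r,R>0$. Draw $M_k=\lceil e^{kR}\rceil$ signatures independently and uniformly from the sphere $\|\alpha\|^2=kE$.

(i) If $R<\lR(r)$, there are $c,N_0>0$, depending on $E,r,R$, such that with probability tending to one the signatures admit tests with
\begin{equation}
\lambda_{1,k}\le e^{-ck},\qquad\lambda_{2,k}\le e^{-kr}
\end{equation}
for all $0\le N\le N_0$.

(ii) If $R>\lR(r)$ and $N\ge0$, then with probability tending to one user $1$ has no test satisfying \eqref{eq:first} and \eqref{eq:second} with $\lambda_{1,k}=1/2$ and $\lambda_{2,k}=e^{-kr}$.
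\end{theorem}

For arbitrary signatures we have the following bound at every block length.

\begin{theorem}[Converse bound]\label{thm:converse}
Let $N\ge0$ and $n:=\lceil kE+3\sqrt{kE}\rceil$. For every code with $\lambda_{1,k}\le1/2$ and every integer $j\ge0$,
\begin{equation}
\lambda_{2,k}\le\frac{d_j}{16\,d_{j+n}}\quad\Longrightarrow\quad M_k\le8\,d_{j+n}.
\end{equation}
\end{theorem}

Let $t_r$ be the least $t\ge0$ with $g(E+t)-g(t)\le r$, and put $\uR(r):=g(E+t_r)$.

\begin{corollary}\label{cor:rate}
For all $E,r>0$,
\begin{equation}
\lR(r)\le R_0(r)\le\uR(r)<\lR(r)+1,
\end{equation}
and $R_0(r)=g(E)$ for $r\ge g(E)$. The same statements hold for $\lim_{N\downarrow0}R_N(r)$.
\end{corollary}

We prove Theorem \ref{thm:main}(i) in this section and the converse statements in Section \ref{sec:converse}. There are three steps. We bound the overlap of a random signature with a fixed vector, deduce that any $s$ signatures are almost orthonormal, and turn this into a test. Throughout, the components of low photon number are removed.

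\begin{lemma}\label{lem:moment}
Let $z\in\mathbb C^k$ have a unitarily invariant law. For every unit vector $f$, integer $n_0\ge0$ and real $q\ge1$,
\begin{equation}\label{eq:moment}
\Ex\,|\langle z|P_{>n_0}|f\rangle|^{2q}\le\frac{\Gamma(qn_0+1)\Gamma(k)}{\Gamma(qn_0+k)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $u$ be uniform on the unit sphere of $\mathbb C^k$. The right side of \eqref{eq:moment} is $\Ex|u_1|^{2qn_0}$. Lieb and Solovej \cite{LS} proved that, for convex $\Phi$, the mean of $\Phi(|\langle u^{\otimes j},\phi\rangle|^2)$ is maximized among symmetric unit tensors $\phi$ by $\phi=v^{\otimes j}$. For $j>n_0$, the $j$-photon component $f_j$ of $f$ therefore satisfies
\[
\Ex|\langle u^{\otimes j},f_j\rangle|^{2q}\le\|f_j\|^{2q}\,\Ex|u_1|^{2qn_0}.
\]
Given $\|z\|$, we have $|z\rangle=\sum_j\sqrt{\pi_j}\,u^{\otimes j}$ with Poisson weights $\pi_j$. Now apply the triangle inequality in $L^{2q}$ and $\sum_j\sqrt{\pi_j}\|f_j\|\le1$.
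\end{IEEEproof}

The second step is a restricted isometry property in the sense of compressed sensing \cite{CT}. To accommodate noise, each user occupies a subspace. A tuple $a=(a_m)$ of vectors in $\mathbb C^d$ is \emph{$s$-sparse} if at most $s$ of them are nonzero, and $\|a\|^2=\sum_m\|a_m\|^2$.

\begin{lemma}\label{lem:rip}
Fix $R,\sigma,\eta>0$ and $p,p'\ge1$. Put $M=\lceil e^{kR}\rceil$, $s=\lceil e^{k\sigma}\rceil$, $\xi=e^{-\eta k}$, $\varepsilon=\xi^8$, and let $d\le1/\xi$. Let $U_1,\dots,U_M$ be i.i.d.\ linear contractions from $\mathbb C^d$ into a Hilbert space, and let $\mu_q:=\sup_{\|f\|=1}\Ex\|U_1^\dagger f\|^{2q}$. Suppose that, as $k\to\infty$,
\begin{equation}\label{eq:hyp}
Ms^{p-1}\varepsilon^{-2p}\mu_p\to0,\qquad dM^2\varepsilon^{-2p'}\mu_{p'}\to0.
\end{equation}
Then, with probability tending to one, every $s$-sparse $a$ satisfies
\begin{equation}
\Bigl|\sum_{m\ne m'}\langle U_ma_m,U_{m'}a_{m'}\rangle\Bigr|\le\xi^4\|a\|^2.
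\end{equation}
\end{lemma}

The proof is in Section \ref{sec:tail}. The third step builds the receiver.

\begin{proposition}\label{prop:receiver}
Let $0<\xi\le1/6$, $d\le1/\xi$ and $s\ge2$. Let $W_1,\dots,W_M$ be isometries from $\mathbb C^d$ into a Hilbert space, $P$ a projector, and $U_m=PW_m$. Suppose that
\begin{equation}\label{eq:lower}
\Bigl\|\sum_mU_ma_m\Bigr\|^2\ge(1-2\xi^4)\|a\|^2
\end{equation}
for all $s$-sparse $a$. Then there are $0\le\Pi_m\le\eins$ such that, for $m'\ne m$,
\[
W_m^\dagger\Pi_mW_m\ge(1-4\xi)\eins,\qquad W_{m'}^\dagger\Pi_mW_{m'}\le\tfrac{9d}{s-1}\eins.
\]
\end{proposition}
\begin{IEEEproof}
Fix $m$, put $A=\xi^4\sqrt{s-1}$, and let $\mathcal C$ be the convex hull of all $U_{m'}b$ with $m'\ne m$ and $\|b\|\le A$. We use Maurey's sampling argument \cite{Pisier}. A point of $\mathcal C$ is the mean of a random vector of this form, and the average of $s-1$ independent samples has mean squared error at most $A^2/(s-1)$. Thus each point of $\mathcal C$ is within $\xi^4$ of a vector involving at most $s-1$ users other than $m$.

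Let $e_1,\dots,e_d$ be the standard basis. By \eqref{eq:lower},
\[
\mathrm{dist}(U_me_i,\mathcal C)\ge\sqrt{1-2\xi^4}-\xi^4\ge1-3\xi^4.
\]
Let $f_i$ be the unit vector pointing from the nearest point of $\mathcal C$ to $U_me_i$. Then $Pf_i=f_i$, and convexity gives
\[
\mathrm{Re}\langle f_i,W_me_i\rangle-A\max_{m'\ne m}\|W_{m'}^\dagger f_i\|\ge1-3\xi^4.
\]
Hence $\|f_i-W_me_i\|^2\le6\xi^4$ and $\|W_{m'}^\dagger f_i\|^2\le9/(s-1)$.

The map $F=\sum_i|f_i\rangle\langle e_i|$ therefore satisfies $\|F-W_m\|^2\le6d\xi^4\le\xi^2$ and $\|F^\dagger W_{m'}\|^2\le9d/(s-1)$. Take $\Pi_m=FF^\dagger/(1+\xi)^2$. The first claim follows from $\|F^\dagger W_m-\eins\|\le\xi$ and $(1-\xi)^2/(1+\xi)^2\ge1-4\xi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(i)]
\emph{Parameters.} Choose $p,p'\ge1$ and $0<E'<E$ with $R+(p-1)r<g(pE')$ and $2R<g(p'E')$. Put $n_0=\lfloor kE'\rfloor$. There is $c_0>0$ such that a Poisson variable of mean at least $k(E+E')/2$ is at most $n_0$ with probability at most $e^{-c_0k}$. Choose $0<\eta\le c_0/5$ so small that, with $\sigma=r+2\eta$,
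\begin{equation}\label{eq:slack}
\begin{aligned}
R+(p-1)\sigma+17p\eta&<g(pE'),\\
2R+\eta+17p'\eta&<g(p'E').
\end{aligned}
\end{equation}
Finally choose $0<\nu<E$ with $g(\nu)+\nu\le\eta$ and $(\sqrt E-\sqrt\nu)^2\ge(E+E')/2$. Let $\xi$ and $s$ be as in Lemma \ref{lem:rip}.

\emph{Subspaces.} Put $\ell=\lfloor\nu k\rfloor$ and $d=d_\ell$, so that $de^{\nu k}\le1/\xi$. Let $W_m$ be $D(\alpha_m)$ restricted to the range of $P_{\le\ell}$, and let $U_m=P_{>n_0}W_m$.

Let $w$ be uniform on the sphere $\|w\|^2=\nu k$. By Schur's lemma, $\Ex|w\rangle\langle w|$ acts on the $j$-photon space as the Poisson weight $e^{-\nu k}(\nu k)^j/j!$ divided by the dimension of that space. For $j\le\ell$ this is at least $e^{-\nu k}/d\ge\xi$. Consequently
\begin{equation}\label{eq:dominate}
W_mW_m^\dagger\le\xi^{-1}\,\Ex_w|\alpha_m+w\rangle\langle\alpha_m+w|.
\end{equation}
Taking the trace against $P_{\le n_0}$ gives $\|P_{\le n_0}W_m\|^2\le\xi^{-1}e^{-c_0k}\le\xi^4$. Hence
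\begin{equation}\label{eq:diag}
\|U_mb\|^2\ge(1-\xi^4)\|b\|^2.
\end{equation}
The law of $\alpha_m+w$ is unitarily invariant. By \eqref{eq:dominate}, Jensen's inequality, Lemma \ref{lem:moment} and Stirling's formula,
\[
\mu_q\le\xi^{-q}e^{-kg(qE')+o(k)},\qquad q\in\{p,p'\}.
\]
Thus \eqref{eq:slack} implies \eqref{eq:hyp}. Lemma \ref{lem:rip} and \eqref{eq:diag} give \eqref{eq:lower} with probability tending to one, and we take the tests of Proposition \ref{prop:receiver}.

\emph{Errors.} A centered thermal state commutes with the photon number. So $S_N^k(\alpha_m)$ is the sum of a positive operator supported on the range of $W_m$ and a positive operator of trace $\tau=\tr[S_N^k(0)P_{>\ell}]$. For $N=0$ we have $\tau=0$. For $N>0$ the thermal photon count has generating function $(1+N-Nx)^{-k}$, and Markov's inequality at $x=1+1/(2N)$ gives $\tau\le2^k(2N)^{\nu k}$. Choose $N_0>0$ so that $\tau\le\xi e^{-kr}$ for all $N\le N_0$. For large $k$,
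\[
\lambda_{1,k}\le4\xi+\tau\le e^{-\eta k/2},\quad\lambda_{2,k}\le\tfrac{9d}{s-1}+\tau\le e^{-kr}.
\]
\end{IEEEproof}

\section{Converse Bound via Polynomial Rank}\label{sec:converse}

We first replace tests by vectors. Suppose that user $m$ has a test with $\lambda_{1,k}\le1/2$. After absorbing the noise into $\Pi_m$ we may assume $N=0$. Put $f_m=\Pi_m|\alpha_m\rangle/\langle\alpha_m|\Pi_m|\alpha_m\rangle$. From $\Pi_m^2\le\Pi_m$ and the Cauchy--Schwarz inequality we get, for $m'\ne m$,
\begin{equation}\label{eq:vectors}
\langle f_m|\alpha_m\rangle=1,\ \ \|f_m\|^2\le2,\ \ |\langle f_m|\alpha_{m'}\rangle|^2\le2\lambda_{2,k}.
\end{equation}
With $n$ as in Theorem \ref{thm:converse}, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\|P_{>n}|\alpha_m\rangle\|^2\le1/9.
\end{equation}

Lower bounds on the rank of nearly diagonal matrices go back to Welch \cite{Welch}, and Alon \cite{Alon} strengthened them by taking entrywise powers. We instead multiply entrywise by a projector adapted to the code. This requires two known facts, whose short proofs we include.

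For a nonempty finite set $X\subset\mathbb C^k$, let $h_X(j)$ be the dimension of the space of functions on $X$ given by holomorphic polynomials of degree at most $j$. The first fact is a weak form of Macaulay's growth theorem.

\begin{lemma}\label{lem:hilbert}
The ratio $h_X(j)/d_j$ is nonincreasing in $j$.
\end{lemma}
\begin{IEEEproof}
Use the graded lexicographic order. Call a monomial standard if, on $X$, it is not a linear combination of smaller monomials. There are $h_X(j)$ standard monomials of degree at most $j$, and every divisor of a standard monomial is standard.

Identify monomials of degree at most $j$ with monomials of degree exactly $j$ in $z_0,\dots,z_k$, by adding a dummy variable $z_0$. Choose one of degree $j+1$ uniformly and delete one of its $j+1$ factors at random. A given monomial with exponents $b_0,\dots,b_k$ results with probability
\[
\sum_i\frac{b_i+1}{(j+1)d_{j+1}}=\frac1{d_j}.
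\]
The result is uniform, and it is standard whenever the original was.
\end{IEEEproof}

The second fact is the reweighting lemma of Cohen et al.\ \cite{Cohen}, which is related to Forster's theorem \cite{Forster}.

\begin{lemma}\label{lem:weights}
Let $v_1,\dots,v_M\in\mathbb C^d$ and $\kappa>d/M$. There are weights $w_m\ge0$, not all zero, such that $\Sigma=\sum_mw_mv_mv_m^\dagger$ satisfies $w_mv_mv_m^\dagger\le\kappa\Sigma$ for all $m$.
\end{lemma}
\begin{IEEEproof}
For $\delta>0$, the function $\kappa\sum_m\log w_m-\log\det(\delta\eins+\Sigma)$ attains its maximum on $(0,1]^M$. At a maximizer,
\[
l_m:=w_mv_m^\dagger(\delta\eins+\Sigma)^{-1}v_m\le\kappa,
\]
with equality whenever $w_m<1$. Since $\sum_ml_m\le d<\kappa M$, some weight equals one. Also $w_mv_mv_m^\dagger\le\kappa(\delta\eins+\Sigma)$ for all $m$. Take a limit point of the weights as $\delta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:converse}]
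Let $v_m\in\mathbb C^{d_j}$ list the values at $\alpha_m$ of all monomials of degree at most $j$. Fix $\kappa>d_j/M_k$, apply Lemma \ref{lem:weights}, and keep only the users of positive weight. Let $X$ be their set of signatures, and put $h=h_X(j)\ge1$ and $h'=h_X(j+n)$. With $\Sigma^+$ the pseudoinverse, the matrix
\[
K_{mm'}=\sqrt{w_mw_{m'}}\;v_m^\dagger\Sigma^+v_{m'}
\]
is an orthogonal projector of rank $h$, and $K_{mm}\le\kappa$. Define
\[
B_{mm'}=K_{mm'}\langle f_m|\alpha_{m'}\rangle.
\]
By \eqref{eq:vectors}, its trace and Hilbert--Schmidt norm satisfy
\begin{equation}\label{eq:HS}
\tr B=h,\qquad\|B\|_2^2\le(\kappa+2\lambda_{2,k})h.
\end{equation}

Write $B=B'+B''$ by inserting $P_{\le n}$ and $P_{>n}$ between $f_m$ and $\alpha_{m'}$. Every row of $B'$ has the form
\[
m'\mapsto\sqrt{w_{m'}}\,e^{-\|\alpha_{m'}\|^2/2}\,\varphi(\alpha_{m'})
\]
with $\varphi$ a polynomial of degree at most $j+n$. Hence $B'$ has rank at most $h'$. With $K_m$ the $m$th column of $K$,
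\[
B''_{mm'}=\bigl\langle K_m\otimes f_m,\;K_{m'}\otimes P_{>n}|\alpha_{m'}\rangle\bigr\rangle.
\]
By \eqref{eq:vectors} and \eqref{eq:cheb}, this factors $B''$ into two operators of squared Hilbert--Schmidt norms at most $2h$ and $h/9$. So its trace norm is at most $h/2$.

Let $Q$ be an orthogonal projector of rank at most $h'$ with $B'Q=B'$. Then
\[
h=\tr[BQ]+\tr[B''(\eins-Q)]\le\sqrt{h'}\,\|B\|_2+h/2.
\]
Together with \eqref{eq:HS} and Lemma \ref{lem:hilbert}, this gives
\[
\kappa+2\lambda_{2,k}\ge\frac{h}{4h'}\ge\frac{d_j}{4\,d_{j+n}}.
\]
The assumption on $\lambda_{2,k}$ now yields $\kappa\ge d_j/(8d_{j+n})$. Let $\kappa\downarrow d_j/M_k$.
\end{IEEEproof}

For random signatures we can exhibit an approximate linear dependence directly.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(ii)]
Choose $0<r'<\min\{r,r_*\}$ with $\lR(r')<R$, and put $\theta=e^{-r'/E}$. Condition on $\alpha_1$. For $m\ge2$ let $u_m=\alpha_m/\sqrt{kE}$, define $u_1$ likewise, and put $\zeta_m=\langle u_1,u_m\rangle$. The event $|\zeta_m|^2\ge\theta$ has probability $q=(1-\theta)^{k-1}$. On this event let
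\[
b_m=\frac1q\sum_{j=0}^n\zeta_m^{-j},
\]
and let $b_m=0$ otherwise.

The component of $u_m$ orthogonal to $u_1$ has a uniform phase, so $\Ex[u_m^{\otimes j}\mid\zeta_m]=\zeta_m^ju_1^{\otimes j}$. The phase of $\zeta_m$ is uniform as well, and therefore
\[
\Ex\bigl[b_m|\alpha_m\rangle\bigr]=P_{\le n}|\alpha_1\rangle.
\]
Moreover,
\begin{align*}
\Ex|b_m|&\le(n+1)\theta^{-n/2}=e^{kr'/2+o(k)},\\
\Ex|b_m|^2&\le(n+1)^2\theta^{-n}/q=e^{k\lR(r')+o(k)}=o(M_k).
\end{align*}
Put $\psi=\frac1{M_k-1}\sum_{m\ge2}b_m|\alpha_m\rangle$. Then, in probability,
\[
\|\psi-P_{\le n}|\alpha_1\rangle\|\to0,\qquad\frac{e^{-kr/2}}{M_k-1}\sum_{m\ge2}|b_m|\to0.
\]
Suppose that both quantities are below $1/10$ and that user $1$ has a test. Then \eqref{eq:vectors} gives $|\langle f_1|P_{\le n}|\alpha_1\rangle|\le2\sqrt2/10$. By \eqref{eq:vectors} and \eqref{eq:cheb}, the same quantity is at least $1-\sqrt2/3>1/2$, a contradiction.
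\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:rate}]
The lower bounds follow from Theorem \ref{thm:main}(i). The function $g(E+t)-g(t)$ decreases strictly from $g(E)$ to $0$. For $t>t_r$, Theorem \ref{thm:converse} thus applies with $j=\lceil tk\rceil$ and all large $k$, giving $R_N(r)\le g(E+t)$. Let $t\downarrow t_r$. For $r\ge g(E)$ we have $t_r=0$, and the bounds agree.

It remains to bound the gap. For $r\le r_*$, put $T=1/(e^{r/E}-1)$, so that $Eg'(T)=r$ and $\lR(r)=r+\log(1+T)$. Concavity gives $g(E+T)\le g(T)+r$. Hence $t_r\le T$ and
\[
\uR(r)\le g(T)+r=\lR(r)+T\log(1+1/T)<\lR(r)+1.
\]
For $r>r_*$, use $\uR(r)\le\uR(r_*)$ and $\lR(r)=\lR(r_*)$.
\end{IEEEproof}

\section{Near-$k\log k$ Scaling}

Since Theorem \ref{thm:converse} holds at every block length, it also covers slowly vanishing false alarms.

\begin{corollary}[Scaling law for one-sided reliability]\label{cor:scaling}
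Fix $E>0$, and let $\lambda_{2,k}=e^{-L}$ with $L\to\infty$ and $L=o(k)$. For every $N\ge0$ and $\lambda_{1,k}\le1/2$,
\begin{equation}
\log M_k\le k\log\frac{kE}{L}+k+o(k).
\end{equation}
For $N=0$ there are codes with $\lambda_{1,k}=0$ and $\log M_k\ge k\log(kE/L)$.
\end{corollary}
\begin{IEEEproof}
For $j\ge1$,
\[
\frac{d_{j+n}}{d_j}=\prod_{i=j+1}^{j+n}\Bigl(1+\frac ki\Bigr)\le e^{nk/j}.
\]
So Theorem \ref{thm:converse} applies with $j=\lceil nk/(L-\log16)\rceil$, and
\[
d_{j+n}\le\Bigl(\frac{e(k+j+n)}k\Bigr)^k=\Bigl((e+o(1))\frac{kE}L\Bigr)^k.
\]
The lower bound is the packing of \cite{EN} at squared distance $L$, with $\Pi_m=|\alpha_m\rangle\langle\alpha_m|$.
\end{IEEEproof}

\begin{remark}
For $N=0$ and polynomially small $\lambda_{2,k}$, the term $-k\log\log k$ is therefore due to false alarms alone. Raising the miss probability from $0$ to $1/2$ gains at most $1+o(1)$ nats per mode. The converse of \cite{EN} depends on the larger of the two errors and does not give this term.
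\end{remark}

\section{Comparison to Heterodyne Detection}

Let $N=0$ and $\lambda_{1,k}\le1/2$. With heterodyne detection, the Neyman--Pearson lemma for Gaussian noise shows that false-alarm exponent $r$ requires squared distances of at least $kr(1-o(1))$. The same holds for the test $|\alpha_m\rangle\langle\alpha_m|$. For $r>2E$ and large $k$, the signatures must then form pairwise obtuse angles in $\mathbb R^{2k}$, which allows at most $2k+1$ users. The receivers of Proposition \ref{prop:receiver} keep a rate of at least $g(E)$.

For $r<2E$, the classical Chabauty--Shannon--Wyner bound for spherical codes gives the packing rate $-\log(1-(1-r/2E)^2)$. Since $(1-r/2E)^2\le e^{-r/E}$, the rate \eqref{eq:explicit} is larger by at least $r$ whenever also $r\le r_*$.

The difference is largest for weak signals. Fix $0<\vartheta<1$, put $r=\vartheta E\log(1/E)$, and let $E\to0$. Then $T=E^\vartheta/(1-E^\vartheta)\ge E$, and the proof of Corollary \ref{cor:rate} gives $\log(1+T)\le R_0(r)\le g(2T)$. Hence
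\begin{equation}
R_0(r)=E^{\vartheta+o(1)}.
\end{equation}
In this regime heterodyne detection has rate zero, and unambiguous decoding has rate $g(E)=E^{1+o(1)}$.

The heterodyne \emph{transmission} capacity $\log(1+E)$ enters through the identity $r_*=g(E)-\log(1+E)$. Let $r_c$ be the supremum of the exponents at which $R_0(r)>g(E)$, so that identification serves exponentially more users than transmission. Corollary \ref{cor:rate} gives
\begin{equation}\label{eq:critical}
g(E)-\log(1+E)\le r_c\le g(E).
\end{equation}
The ratio of the two ends tends to one as $E\to0$. By Theorem \ref{thm:main}, the left end is the exact transition point for uniformly random signatures.

\section{Discussion}

The receivers constructed here use interference to suppress the signatures nearest to their own. Roughly $1/\lambda_{2,k}$ neighbors can be cancelled at once, which accounts for the term $r$ in \eqref{eq:explicit}. The converse limits all such cancellation through one property of coherent states: their amplitudes are polynomials in the signature, up to a Gaussian factor.

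Three questions remain open. We have not closed the gap between $\lR(r)$ and $\uR(r)$ for $r<g(E)$, and in particular we have not determined $r_c$ within \eqref{eq:critical}. The converse statements hold for every $N$, but achievability is proved only for sufficiently weak noise. Finally, the tests are collective measurements obtained from a convex program of exponential size, and we know of no efficient optical implementation.

\section{Conclusion}

Without thermal noise, we determined the rate of random coherent-state signatures at every false-alarm exponent $r$. This gives the optimal rate over all coherent-state codes to within one nat per mode, and exactly for $r\ge g(E)$. For polynomially small false alarms, the upper bound $k\log k-k\log\log k+O(k)$ holds at every noise level, even with miss probability $1/2$.

\section{Tailbounds}\label{sec:tail}

Restricted isometry bounds for heavy-tailed independent columns were developed in \cite{GLPT}, and Tikhomirov \cite{Tikh} treated the related covariance problem with any number of moments above two. The reduction to sums with equal coefficients follows \cite{BDFKK}. As we need only exponential accuracy, a short direct proof is available.

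\begin{IEEEproof}[Proof of Lemma \ref{lem:rip}]
For a set $T$ of users and $i\le d$, put $y_{T,i}=\sum_{m\in T}U_me_i$.

\emph{Step 1: two events.} With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(a)] $\|U_m^\dagger U_{m'}e_i\|\le\varepsilon$ for all $m\ne m'$ and all $i$.
\item[(b)] For all nonempty $T$, all $i$ and all $k^2|T|\le j\le s$, fewer than $j$ users $m\notin T$ satisfy $\|U_m^\dagger y_{T,i}\|>\varepsilon\|y_{T,i}\|/\sqrt j$.
\end{enumerate}
Statement (a) follows from Markov's inequality and the second condition in \eqref{eq:hyp}. For (b), fix $T,i,j$ and condition on the maps indexed by $T$. For large $k$, the failure probability is at most
\[
\binom Mj\bigl((j/\varepsilon^2)^p\mu_p\bigr)^j\le\bigl(eMs^{p-1}\varepsilon^{-2p}\mu_p\bigr)^j\le e^{-j}.
\]
Summing over $T,i,j$ gives at most $2\sum_{t\ge1}(dMe^{-k^2})^t\to0$. From now on assume (a) and (b).

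\emph{Step 2: equal coefficients.} Put $\gamma=\min\{1/2,\eta/(4\sigma)\}$ and $\rho=1/2+\gamma$. Then $s^{2\gamma}\le1/\xi$ for large $k$. Define
\[
\beta=\max\frac{|\langle y_{S,i},y_{T,i'}\rangle|}{(|S||T|)^\rho},
\]
where the maximum runs over all $i,i'$ and all disjoint nonempty $S,T$ of size at most $s$. If a set $T$ is split into $T',T''$ by fair coin tosses, then any vectors $x_m$ satisfy
\begin{equation}\label{eq:decouple}
\sum_{m\ne m'\in T}\langle x_m,x_{m'}\rangle=4\,\Ex\Bigl\langle\sum_{m\in T'}x_m,\sum_{m\in T''}x_m\Bigr\rangle.
\end{equation}
For $|T|\le s$, this gives $\|y_{T,i}\|^2\le|T|+2\beta|T|^{2\rho}$, and so
\begin{equation}\label{eq:norm}
\|y_{T,i}\|\le(1+\beta)|T|^\rho.
\end{equation}

Let $J=\lceil(8k^2)^{1/(2\gamma)}\rceil$, which is polynomial in $k$. We claim that $\beta\le3Jk^2\varepsilon$ for large $k$. Take a maximizing pair with $|S|\ge|T|$, and suppress $i,i'$ in the notation.

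Suppose first that $|T|\le J$. For each $m'\in T$, bound the $k^2$ largest terms of $\langle y_S,y_{\{m'\}}\rangle$ by (a) and the others by (b). Since $\sum_{j\le|S|}j^{-1/2}\le2\sqrt{|S|}$, their sum is at most $k^2\varepsilon+2\varepsilon\sqrt{|S|}$. Summing over $m'$ proves the claim in this case.

Otherwise, split $T$ into $J$ nonempty parts $T_l$ of size at most $2|T|/J$. Let $S_l$ consist of the $\min\{|S|,k^2|T_l|\}$ users in $S$ with the largest values of $\|U_m^\dagger y_{T_l}\|$. Apply the definition of $\beta$ to $S_l$, and apply (b) and \eqref{eq:norm} to $S\setminus S_l$. This gives
\[
|\langle y_S,y_{T_l}\rangle|\le\beta(k^2|T_l|^2)^\rho+2\varepsilon\sqrt{|S|}\,(1+\beta)|T_l|^\rho.
\]
Sum over $l$ and divide by $(|S||T|)^\rho$. Using $|T|\le|S|$ and $\rho\le1$, we obtain
\[
\beta\le4k^2J^{-2\gamma}\beta+2J\varepsilon(1+\beta)\le\tfrac12\beta+2J\varepsilon(1+\beta).
\]
Since $J\varepsilon\le1/8$ for large $k$, it follows that $\beta\le8J\varepsilon$. This proves the claim.

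\emph{Step 3: general coefficients.} A nonnegative vector $b$ with at most $s$ nonzero entries is the integral of the indicators of its level sets. Write its entries in decreasing order as $b_1^*,b_2^*,\dots$ Then
\begin{align*}
\int_0^\infty|\{m:b_m>t\}|^{1/2}dt&=\sum_{j\le s}b_j^*(\sqrt j-\sqrt{j-1})\\
&\le\|b\|\sqrt{1+\log s}.
\end{align*}
An $s$-sparse tuple splits into $4d$ such vectors, according to the coordinate and to the signs of the real and imaginary parts. Their norms sum to at most $2\sqrt d$ times the norm of the tuple. Hence $s$-sparse tuples $a',a''$ supported on disjoint sets of users satisfy
\[
\Bigl|\Bigl\langle\sum U_ma'_m,\sum U_ma''_m\Bigr\rangle\Bigr|\le4d(1+\log s)s^{2\gamma}\beta\|a'\|\|a''\|.
\]
By \eqref{eq:decouple}, the sum in the lemma is at most $8d(1+\log s)s^{2\gamma}\beta\|a\|^2$ in absolute value. Since $ds^{2\gamma}\le\xi^{-2}$ and $\beta\le3Jk^2\xi^8$, this is at most $\xi^4\|a\|^2$ for large $k$.
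\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{Alon} N. Alon, ``Perturbed identity matrices have high rank: Proof and applications,'' \emph{Combin. Probab. Comput.}, vol. 18, 2009.
\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, ``Explicit constructions of RIP matrices and related problems,'' \emph{Duke Math. J.}, vol. 159, 2011.
\bibitem{CT} E. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, ``Uniform sampling for matrix approximation,'' \emph{Proc. ITCS}, 2015.
\bibitem{CDBWrel} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Rate-reliability tradeoff for deterministic identification,'' arXiv:2502.02389.
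\bibitem{CDBWgauss} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Rate-reliability tradeoff for deterministic identification over Gaussian channels,'' arXiv:2602.12182.
\bibitem{CDBWopt} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782.
\bibitem{EN} G. Elmas and J. N\"otzel, ``Deterministic multi-user identification over bosonic channels,'' arXiv:2604.22804.
\bibitem{Forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 65, 2002.
\bibitem{GGLMSY} V. Giovannetti, S. Guha, S. Lloyd, L. Maccone, J. H. Shapiro, and H. P. Yuen, ``Classical capacity of the lossy bosonic channel: The exact solution,'' \emph{Phys. Rev. Lett.}, vol. 92, 2004.
\bibitem{GLPT} O. Gu\'edon, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, ``On the interval of fluctuation of the singular values of random matrices,'' \emph{J. Eur. Math. Soc.}, vol. 19, 2017.
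\bibitem{LS} E. H. Lieb and J. P. Solovej, ``Proof of the Wehrl-type entropy conjecture for symmetric $SU(N)$ coherent states,'' \emph{Commun. Math. Phys.}, vol. 348, 2016.
\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{SPBD} M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, ``Deterministic identification over channels with power constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{TKG} M. Takeoka, H. Krovi, and S. Guha, ``Achieving the Holevo capacity of a pure state classical-quantum channel via unambiguous state discrimination,'' \emph{Proc. IEEE ISIT}, 2013.
\bibitem{Tikh} K. Tikhomirov, ``Sample covariance matrices of heavy-tailed distributions,'' \emph{Int. Math. Res. Not.}, 2018.
\bibitem{Welch} L. R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.
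\end{thebibliography}

\end{document}
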